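# Optimal Score-Based Group Testing in the Gaussian Regime

Claude

*Autonomous unpublished manuscript*

**Abstract—** Laarhoven's score-based framework bounds the number of non-adaptive tests needed to find $K$ defectives among $N$ items, assuming that the scores are Gaussian. We sharpen this bound to an optimal one for a broad class of models whose informative pools contain many defectives. The models may depend on $K$ and need not be monotone. For $K=N^{\theta+o(1)}$ with $0\le\theta<1$, the optimal number of tests is governed by two terms, $K\ln(N/K)/I$ and $2K(\sqrt{\ln N}+\sqrt{\ln K})^2/J$, where $I$ is a mutual information and $J$ is a conditional Fisher information. The lower bound covers all designs and decoders. The upper bound is attained by scores computable in time $O(NT)$ from $T$ tests, without any Gaussian assumption. For majority group testing, the number of tests drops from $\pi K(\sqrt{\ln N}+\sqrt{\ln K})^2$ to $K\log_2(N/K)$.

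## I. INTRODUCTION

### A. Group testing

A population of $N$ items hides $K$ defectives, and we wish to find them by testing pools of items [1]. A pool containing $b$ defectives tests positive with probability $f(b)$, independently of other tests. The function $f$ is the *model*. We study non-adaptive schemes, which choose all $T$ pools in advance, and ask for the leading constant in $T$.

*a) Small counts:* In the traditional model, one defective makes a test positive. Its optimal constant was found by Coja-Oghlan et al. [6]. With noisy outcomes, the threshold of the constant column design is known [7] and can be reached efficiently [8]. Similar results were recently obtained for noiseless tests with a fixed threshold [9], [10], with a converse for a wider class of designs in [11]. In these models a useful pool contains a bounded number of defectives.

*b) General models:* In majority testing, and in threshold testing with large thresholds, a useful pool contains many defectives. Laarhoven [3] computed capacities for such models, letting $N\to\infty$ first with $K$ fixed. Scarlett and Cevher [13] gave general information-theoretic bounds for i.i.d. designs. Cheng, Jaggi and Zhou [12] gave an efficient scheme for every monotone $f$ and determined the order of $T$ for noisy monotone models. They did not determine the constant.

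### B. Score-based decoding

Building on traitor tracing [4], [5], Laarhoven [2] puts each item in each pool with probability $p$ and thresholds a sum of scores for each item. His main non-adaptive result [2, Thm. 1] assumes that these sums are Gaussian. With fixed error probabilities and many defectives per pool, it gives

$$T\sim \frac{2K\big(\sqrt{\ln N}+\sqrt{\ln K}\big)^2}{J_{\rm s}(p)}. \tag{1}$$

Here $J_{\rm s}(p)/K$ is the $\chi^2$-information between an outcome and the participation of one defective.

The Gaussian assumption fails for small counts [3]; see [14] for a rigorous treatment of separate decoding. We work with large counts, where the assumption is justified. The remaining weakness of (1) is that it treats all other defectives as noise.

### C. Contributions

We remove this weakness and prove that no further improvement is possible. Under the error guarantee of [2, Thm. 1], and for the models specified in Sect. II-A, the optimal number of tests is

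$$T^*\sim\min_{\mu}\ \max\left\{\frac{K\ln (N/K)}{\int I\,d\mu},\ \frac{2K\big(\sqrt{\ln N}+\sqrt{\ln K}\big)^2}{\int J\,d\mu}\right\}. \tag{2}$$

Here $\mu$ ranges over distributions of $p$, and $I(p)$ is the mutual information between the count and the outcome. The quantity $J(p)$ is the analogue of $J_{\rm s}(p)$ when the other defectives are known. Asymptotically $J_{\rm s}\le 2I\le J$, so (2) never exceeds (1). If $f$ has a jump, the second term disappears. Examples include the following.

- Majority testing, or any growing threshold: $T^*\sim K\log_2(N/K)$.
- Wide Bernoulli gap with large thresholds: $T^*\sim K\ln(N/K)/\ln(5/4)$.
- Full linear gap with noise rate $\rho>0$: $T^*\sim 2K^2(\sqrt{\ln N}+\sqrt{\ln K})^2/(1-2\rho)^2$.

To our knowledge, neither the efficient upper bound nor the lower bound over all designs in (2) was known. We do not treat small counts or adaptive schemes.

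The scheme combines several known ideas: successive decoding with time sharing [21], rescoring after some defectives have been found [15], hashing followed by list recovery [16], [17], and cross-fitting [18]. The expression $\sqrt{\ln N}+\sqrt{\ln K}$ is also familiar from variable selection, where a two-step method with sample splitting appears in [19]. The lower bound uses Haroutunian's change of measure [20]. Two points need new arguments. The same tests must pay for both terms in (2), and the lower bound must cover dense, arbitrarily correlated pools with $K$ known exactly.

Sect. II gives the framework and the theorems, Sect. III applies them to threshold models, and Sect. IV lists open problems. The proofs are in the appendices.

## II. ITERATED SCORE-BASED GROUP TESTING

Throughout, $K\to\infty$ and $\ln K/\ln N\to\theta\in[0,1)$. The model may depend on $N$, and the defective set is $\mathcal D$. Fix $\varepsilon_1,\varepsilon_2\in(0,1)$. As in [2, Thm. 1], we require that each non-defective is declared defective with probability at most $\varepsilon_1/N$, and that each defective is missed with probability at most $\varepsilon_2/K$. We write $T^*$ for the least number of tests with which a randomized non-adaptive scheme achieves this for every $\mathcal D$.

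### A. Models and profiles

For $0\le b<K$, put

$$\Delta_b=f(b+1)-f(b),\qquad s_b=\sqrt{(b+1)(K-b)/K}\ge1 .$$

The *window* at $b$ is $\{0\le b'<K:|b'-b|\le s_b\}$. It is the range over which a count near $b$ typically fluctuates. Let $a$ be the largest sum of $|\Delta_{b'}|$ over a window. We assume the following, for some constant $L$.

- **(A1)** We have $1/N\le a\le L$. Moreover, either $a\ge1/L$, or $1/L\le f\le1-1/L$.
- **(A2)** For each fixed $b$, both $\Delta_b$ and $\Delta_{K-1-b}$ are $o(a)$.

The second assumption says that small counts are not where the information lies.

For a density $p$, write $v=p(1-p)$ and $\sigma=\sqrt{Kv}$. Let $I(p)$ be the mutual information between a $\mathrm{Bin}(K,p)$ count and the outcome. For $B\sim\mathrm{Bin}(K-1,p)$, let

$$J(p)=\sigma^2\,\mathbb E\,\frac{\Delta_B^2}{f(B)(1-f(B))}.$$

To describe $f$ near the count $Kp$, extend it constantly outside $[0,K]$ and set

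$$f_0=f(\lfloor Kp\rfloor),\qquad F_N(z)=\frac{f(\lfloor Kp+\sigma z\rfloor)-f_0}{a}.$$

A sequence of densities has *profile* $F$ along a subsequence if $\sigma\to\infty$, $f_0\to f_*$, $a\to a_*$, and, for all but countably many $z$, we have $F_N(z_N)\to F(z)$ whenever $z_N\to z$.

Put $P=f_*+a_*F$. Let $F_\tau$ and $P_\tau$ be the convolutions of $F$ and $P$ with $\mathcal N(0,\tau)$. For $0<\tau\le1$ and $G\sim\mathcal N(0,1-\tau)$, define

$$\mathcal J(\tau)=\mathbb E\,\frac{F_\tau'(G)^2}{P_\tau(G)(1-P_\tau(G))},\qquad \mathcal I=\frac12\int_0^1\mathcal J(\tau)\,d\tau. \tag{3}$$

For constant $F$ we set $\mathcal J=0$. The function $\mathcal J$ is non-increasing, and we write $\mathcal J(0)\in[0,\infty]$ for its limit at zero. It measures the information about one defective when a fraction $\tau$ of the others is unknown. Formula (1) uses $J_{\rm s}\sim a^2\mathcal J(1)$.

We single out two classes of models.

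- A model is **smooth** if $1/L\le f\le1-1/L$ and, on the window at each $b$, both the maximum of $|\Delta|$ and the total variation of $\Delta$ are at most $La/s_b$. Corners are allowed.
- A model is **steep** if every subsequence contains a profile with $\mathcal J(0)=\infty$. A discontinuous profile suffices, because a bounded $\mathcal J$ makes $F'$ locally square integrable.

**Lemma 1.** *Every sequence of densities has a subsequence along which one of the following holds:*

1. *$\sigma$ is bounded and $I(p)=o(a^2)$;*
2. *there is a profile, and $I(p)/a^2\to\mathcal I<\infty$.*

*For smooth models, $J(p)/a^2$ tends to $0$ in the first case and to $\mathcal J(0)<\infty$ in the second, and every subsequence contains a non-constant profile. The limits are unchanged if the binomial count is replaced by the count of a uniformly random set in a fixed pool of $pN$ items.*

### B. Score functions

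Our scheme hashes items into *cells* and puts each cell $c$ into test $t$ with probability $p$. The indicator of this event is $x_{c,t}$, and the outcome is $y_t$. Let $m_c$ be the number of defectives in $c$.

Suppose that we have guesses $g_c$ for some of these numbers, with $g_c=0$ elsewhere, and that a fraction $\tau$ of the defectives lies in cells without a guess. For a non-constant profile and $0<\kappa<\mathcal J(\tau)$, choose a smooth, compactly supported $h$ with

$$\mathbb E[h(G)F_\tau'(G)]=1,\qquad \mathbb E[h(G)^2P_\tau(G)(1-P_\tau(G))]\le1/\kappa. \tag{4}$$

Truncating and rescaling $F_\tau'/(P_\tau(1-P_\tau))$ gives such an $h$. The score of cell $c$ on $n$ tests is

$$S_c(g)=\frac{K}{a\sigma n}\sum_{t}(x_{c,t}-p)\,\phi(z_{c,t},y_t), \tag{5}$$

where

$$\phi(z,y)=h(z)\big(y-f_0-aF_\tau(z)\big),\qquad z_{c,t}=\frac1\sigma\sum_{c'\ne c}g_{c'}(x_{c',t}-p).$$

This score estimates $m_c$.

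### C. The scheme

Fig. 1 describes the scheme. Its parameters $w,R,M,\delta,Z$ and $\kappa_{r,i}$ are constants, chosen in Appendix B. For block $r$ and position $i$, we put

$$D_{r,i}=(1-\delta)\frac{\alpha\kappa_{r,i}}{2R},\qquad q_{r,i}=(1-4\delta)^2D_{r,i},$$

where $T=\alpha K\ln N/a^2$.

> **Constructing the tests:**
>
> - Assign each item independently to one of $w$ groups, uniformly.
> - Split the tests into $R$ equal *blocks*, and each block into $M$ equal *slices*. Each block has a density and a cyclic ordering of the groups into positions $0,\dots,w-1$.
> - Arrange the blocks in $M$ equal *batches*. Within a batch, every density occurs in its prescribed proportion, equally often with each cyclic ordering.
> - In block $r$, hash the items of the group in position $i$ independently and uniformly into $\lceil KN^{q_{r,i}}\rceil$ cells of their own. Put each cell into each test independently, with the density of the block.
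>
> **Finding the defectives:**
>
> 1. In each block, proceed through $i=0,\dots,w-1$. For every set $A$ of at least $M-(w-1-i)$ slices and every cell $c$, let $\bar S_c^{i,A}$ be the average over $l\in A$ of the score (5) on slice $l$. Use $\tau=1-i/w$ and $\kappa=\kappa_{r,i}$. Take as the guess the indicator of the $(A\setminus\{l\})$-marked cells in positions below $i$. A cell in position $i$ is *$A$-marked* if $\bar S_c^{i,A}>1-2\delta$. When $A$ consists of all slices, we simply say *marked* and write $\bar S_c=\bar S_c^{w-1,A}$.
> 2. For each batch $\nu$, let $\mathcal C_\nu$ consist of the items whose cell is unmarked in fewer than $\delta R$ of the blocks outside $\nu$.
> 3. In a block $r$ of batch $\nu$, give item $j$ in cell $c$ the score $\bar S_c-|(\mathcal C_\nu\cap c)\setminus\{j\}|$. Let $S_j$ be the average of these scores over all blocks, with weights $\kappa_{r,w-1}$. Output the items with $S_j>Z$, unless there are more than $2K$ of them, in which case output nothing.

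*Fig. 1. The iterated score-based scheme.*

Step 1 decodes the groups one after another, and the cyclic orderings give each group the average rate $\mathcal I$. Step 2 turns the marked cells into an almost correct set. Step 3 reuses all tests at the higher rate $\mathcal J(1/w)$. No guess is ever computed from the slice or batch to which it is applied.

**Theorem 1.** *Suppose that finitely many densities have profiles along a common subsequence. Let $\langle\cdot\rangle$ denote an average over them with fixed weights. If*

$$\alpha\langle\mathcal I\rangle>1-\theta\qquad\text{and}\qquad \alpha\langle\mathcal J(0)\rangle>2(1+\sqrt\theta)^2, \tag{6}$$

*then, along that subsequence, the scheme of Fig. 1 with $T\le\alpha K\ln N/a^2$ tests misclassifies $o(1)$ items in expectation. Decoding takes $O(NT)$ arithmetic operations.*

The scheme treats all items symmetrically, so it meets the required error guarantee.

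### D. Lower bounds

Each condition in (6) is necessary, whatever the design and the decoder.

**Theorem 2.** *Consider any $T=O(K\ln N/a^2)$ fixed pools, of sizes $p_1N,\dots,p_TN$. Suppose that some decoder misclassifies $O(1)$ items in expectation when $\mathcal D$ is a uniformly random set of $K$ items. Then*

$$\sum_t I(p_t)\ge(1-o(1))K\ln(N/K). \tag{7}$$

*If the model is smooth, then also*

$$\sum_tJ(p_t)\ge(2-o(1))K\big(\sqrt{\ln N}+\sqrt{\ln K}\big)^2. \tag{8}$$

### E. The optimal number of tests

Combining the two theorems gives our main result.

**Theorem 3.** *Assume (A1) and (A2). For smooth models, $T^*$ is given by (2). For steep models,*

$$T^*\sim \frac{K\ln(N/K)}{\max_pI(p)}.$$

*In both cases, for every fixed $\varepsilon>0$, the scheme of Fig. 1 succeeds with $(1+\varepsilon)T^*$ tests and decoding time $O(NT)$.*

## III. THRESHOLD GROUP TESTING

In the threshold models of [2, Sect. V], a test is negative if $b\le\ell$ and positive if $b\ge u$. We also allow each outcome to be flipped with a fixed probability $\rho<1/2$. Unless stated otherwise, $\ell\to\infty$ and $K-u\to\infty$, which gives (A2). Write $s=\max_{\ell\le b<u}s_b$.

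### A. Majority group testing

If $u=\ell+1$, the profile at $p=\ell/K$ is a step, so the model is steep. With $H$ denoting binary entropy in nats, Theorem 3 gives

$$T^*\sim\frac{K\ln(N/K)}{\ln2-H(\rho)}.$$

For noiseless majority testing at $\theta=1/2$, this is about $0.72K\ln N$. Formula (1) gives about $9.16K\ln N$.

### B. Bernoulli model

Here $f=1/2$ inside the gap. The model has jumps, so it is steep for every gap width. Take $\rho=0$.

If $(u-\ell)/s\to0$, the two jumps merge and $\max I\to\ln2$. If $(u-\ell)/s\to\infty$, each profile sees at most one jump, and $\max I$ tends to the Z-channel capacity $\ln(5/4)$. Thus $T^*/(K\ln(N/K))$ is about $1.44$ for narrow gaps and about $4.48$ for wide gaps.

### C. Linear model

Now let $f$ increase linearly across the gap, and let $\rho>0$. If $u-\ell=o(s)$, the model is steep. If $u-\ell=\Omega(s)$, then $a=\Theta(s/(u-\ell))$, and the model is smooth because $\Delta$ changes value only twice. By passing to subsequences, Theorem 3 therefore covers every gap width.

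The extreme case $\ell=0$, $u=K$ also satisfies (A2) and is smooth. Its profiles are linear and $a_*=0$, so $\mathcal J$ is constant. The best density is $p=1/2$, and

$$T^*\sim\frac{2K^2\big(\sqrt{\ln N}+\sqrt{\ln K}\big)^2}{(1-2\rho)^2}.$$

For this model, then, no design or decoder improves on (1).

Both terms of (2) can matter. Let $f$ rise linearly from $\frac12-\lambda$ to $\frac12+\lambda$ over a gap of width $u-\ell\sim2s$, where $1/N\le\lambda\to0$. Let $X$ be a normal variable with variance one, centred according to $p$, and let $\bar X$ be $X$ clipped to $[-1,1]$. Then

$$I\sim2\lambda^2\operatorname{Var}\bar X,\qquad J\sim4\lambda^2\,\mathbb P(|X|<1).$$

Both are largest when $\mathbb EX=0$. For the variance, note that its derivative in $\mathbb EX$ is $2\operatorname{Cov}(\bar X,\mathbf 1_{|X|<1})$, whose sign is opposite to that of $\mathbb EX$. With constants rounded, we obtain

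$$T^*\sim\frac{K}{2\lambda^2}\max\left\{\frac{\ln(N/K)}{0.516},\ \frac{(\sqrt{\ln N}+\sqrt{\ln K})^2}{0.683}\right\}.$$

Formula (1) gives only the second expression, with $0.466$ in place of $0.683$. The second term dominates for $\theta\ge0.02$. In that range, finding all defectives needs strictly more tests than the capacity suggests.

## IV. CONCLUSION

We determined the optimal number of non-adaptive tests for smooth and steep models with large counts, and attained it with scores.

Two questions remain. First, (8) uses the per-item guarantee of [2]. We do not know whether it persists if one asks only that $\mathcal D$ be recovered with probability tending to one. Second, models with fine staircases need not be smooth or steep. Theorem 1 and (7) still apply to them, but we have not shown that these bounds meet.

## APPENDIX A: PROOF OF LEMMA 1

The function $s_b^2$ is $1$-Lipschitz in $b$, so $s_b$ varies by a bounded factor within a window. Hence an interval can be covered by $O(1+\sum_b1/s_b)$ windows, where the sum is over the interval. We also have $1/s_b\le(b+1)^{-1/2}+(K-b)^{-1/2}$, and both $Kp$ and $K(1-p)$ are at least $\sigma^2$.

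For $\sigma\ge1$, it follows that the total variation of $F_N$ between $0$ and $z$ is $O(1+|z|)$. If $\sigma\to\infty$, Helly's selection theorem, applied to the increasing and decreasing parts of $F_N$, gives a profile.

The normalized count converges to a standard normal variable $G_0$ and has bounded moments. Its expectations against $F_N$ therefore converge. The same is true for hypergeometric counts, since $K=o(N)$. For their moments and tails we use Hoeffding's comparison [22]: a convex function of a sum sampled without replacement has expectation at most that obtained with replacement.

Write $\Phi=-H$. Then $I(p)/a^2$ converges to

$$\frac{\mathbb E\Phi(P(G_0))-\Phi(\mathbb EP(G_0))}{a_*^2}\quad\text{if }a_*>0,\qquad \frac{\operatorname{Var}F(G_0)}{2f_*(1-f_*)}\quad\text{if }a_*=0.$$

The second case uses (A1) and Taylor's formula.

For a Brownian motion $W_t$, the process $F_{1-t}(W_t)$ is a martingale. Since $\Phi''(x)=1/(x(1-x))$, Itô's formula identifies both limits with $\mathcal I$. The pair $(F'_{1-t},P_{1-t})(W_t)$ is also a martingale, and $(x,P)\mapsto x^2/(P(1-P))$ is convex. Thus $\mathcal J$ is non-increasing.

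Suppose next that $\sigma$ is bounded. By symmetry, assume $Kp=O(1)$. We have $|f(b)-f(0)|\le ab$, and by (A2) this difference is $o(a)$ for fixed $b$. So $f$ of the count has variance $o(a^2)$. Under either alternative in (A1), this gives $I(p)=o(a^2)$.

Finally, let the model be smooth. Smoothness and (A2) give

$$\max_b|\Delta_b|=o(a), \tag{9}$$

which settles $J(p)$ for bounded $\sigma$. If $\sigma\to\infty$, consider the functions

$$z\mapsto\sigma\Delta_{\lfloor Kp+\sigma z\rfloor}/a.$$

They have locally bounded variation. They are also $O(1+|z|)$: we have $s_b=\Omega(\sigma)$ when $|z|\le\sigma/2$, and $\sigma/s_b\le2|z|$ otherwise. Along a subsequence, they converge to $F'$ in the same sense as in the definition of a profile. Consequently,

$$J(p)/a^2\to\mathbb E\,\frac{F'(G_0)^2}{P(G_0)(1-P(G_0))}.$$

This limit equals $\mathcal J(0)$, by Jensen's inequality in one direction and Fatou's lemma in the other.

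Take $p=b/K$, where the window at $b$ attains $a$. Then $\sigma\sim s_b\to\infty$ by (9), and the resulting profile satisfies $\int_{-1}^1|F'|=1$. It is therefore non-constant. ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. Two lemmas

The first lemma replaces the Gaussian assumption.

**Lemma 2.** *Fix a density with a non-constant profile, constants $\tau,\kappa$ as in (4), and $n\sim\alpha_0K\ln N/a^2$ tests. Suppose that:*

- *the multiplicities $m_c$ are bounded, and all but $o(K)$ defectives are alone in their cells;*
- *a set $\mathcal K$ of cells contains $(1-\tau+o(1))K$ defectives;*
- *$g$ is a fixed bounded guess supported on $\mathcal K$, with $\|g-g^*\|_1=o(K)$, where $g^*=m\mathbf 1_{\mathcal K}$.*

*Then, for fixed $k$ and $\lambda\in\mathbb R$, and any $k$ distinct cells,*

$$\mathbb E\,N^{\lambda\sum_c(S_c(g^*)-m_c)}\le N^{k\lambda^2/(2\alpha_0\kappa)+o(1)}. \tag{10}$$

*For every cell and all fixed $\delta,C>0$,*

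$$\mathbb P\big(|S_c(g)-S_c(g^*)|>\delta\big)=O(N^{-C}). \tag{11}$$

*Proof.* Consider one test, with count $\beta$, and put $\xi_c(g)=(x_c-p)\phi(z_c,y)$. By the central limit theorem, $(z_c,(\beta-Kp)/\sigma)$ converges to $(G,G+G')$. Here $G\sim\mathcal N(0,1-\tau)$ and $G'\sim\mathcal N(0,\tau)$ are independent. The limit is unchanged if we condition on finitely many cell indicators. The estimates below are uniform, since they apply to every admissible sequence of choices.

*Mean.* Let $\beta'$ be the count without cell $c$. Since $z_c$ does not involve $x_c$,

$$\mathbb E\xi_c(g)=v\,\mathbb E\big[h(z_c)\big(f(\beta'+m_c)-f(\beta')\big)\big].$$

The cells outside $\mathcal K\cup\{c\}$ with multiplicity one contribute a count $B\sim\mathrm{Bin}(k_0,p)$ to $\beta'$, where $k_0\sim\tau K$. This count is independent of $z_c$ and of the rest of $\beta'$. For $B^+\sim\mathrm{Bin}(k_0+1,p)$ and any $\psi$,

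$$(k_0+1)v\,\mathbb E[\psi(B+1)-\psi(B)]=\mathbb E[(B^+-(k_0+1)p)\psi(B^+)].$$

Apply this identity to each of the $m_c$ unit increments of $f-f_0$. Each increment contributes

$$\frac{a\sigma}{\tau K}\Big(\mathbb E[h(G)G'F(G+G')]+o(1)\Big).$$

Gaussian integration by parts and (4) show that the expectation equals $\tau$. Hence

$$\mathbb E\xi_c(g)=(m_c+o(1))\,a\sigma/K .$$

*Second moments.* Conditional on the indicators of $c$ and $c'$, the expectation of $\phi(z_c,y)\phi(z_{c'},y)$ tends to $\mathbb E[h^2P_\tau(1-P_\tau)]$, whatever their values. This also holds when $c=c'$. Since $\mathbb E|x_c-p|=2v$, the cross terms are $o(v^2)$, and

$$\mathbb E\Big(\sum_c\xi_c(g^*)\Big)^2\le(k+o(1))\,v/\kappa .$$

The function $\phi$ is uniformly Lipschitz in $z$, and $\|g-g^*\|_2^2=o(K)$. Thus $\mathbb E(\xi_c(g)-\xi_c(g^*))^2=o(v)$.

*Exponential moments.* In $S_c\ln N$, the bounded variables $\xi_c$ are multiplied by $K\ln N/(a\sigma n)\sim a/(\alpha_0\sigma)$, which tends to zero. For a uniformly small variable $X$, we have $\ln\mathbb Ee^X\le\mathbb EX+(\frac12+o(1))\mathbb EX^2$. Summing this over the independent tests gives (10).

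The same calculation gives $\mathbb EN^{\lambda(S_c(g)-S_c(g^*))}\le N^{o(1)}$ for every fixed $\lambda$. This implies (11). ∎

From now on, call an event *likely* if it has probability $1-o(1/K)$.

**Lemma 3.** *Let $\gamma>0$, with $\gamma<\theta$ if $\theta>0$. Suppose that among $n$ objects, for each fixed $k$, any $k$ objects are all bad with probability at most $N^{o(1)}\zeta^k$. If $n\zeta\le KN^{-2\gamma+o(1)}$, then it is likely that at most $KN^{-\gamma}$ objects are bad.*

*Proof.* Apply Markov's inequality to the number of bad $k$-sets. Take $k=1$ if $\theta=0$, and $k>1/\gamma$ otherwise. In both cases the failure probability is at most $N^{-k\gamma+o(1)}=o(1/K)$. ∎

### B. Choice of parameters

Discard the constant profiles, and perturb the remaining weights to be rational. Since $\mathcal J$ is non-increasing, we can choose $w\ge2$ with

$$\frac{\alpha}{2w}\sum_{i=0}^{w-1}\langle\mathcal J(1-i/w)\rangle>1-\theta,\qquad \alpha\langle\mathcal J(1/w)\rangle>2(1+\sqrt\theta)^2 .$$

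We may assume that $\mathcal J(1)>0$ for every profile. Indeed, $F_1'$ is analytic and not identically zero, and replacing $p$ by $p+z_0\sigma/K$ translates the profile by $z_0$. By Fatou's lemma, a sufficiently small translation preserves both strict inequalities.

Choose $0<\kappa_{r,i}<\mathcal J(1-i/w)$, depending on $r$ only through its density. Let $\bar\kappa$ be their average over blocks and positions, and let $\kappa^*$ be the average of $\kappa_{r,w-1}$ over blocks. We can arrange that $\alpha\bar\kappa>2(1-\theta)$ and $\alpha\kappa^*>2(1+\sqrt\theta)^2$.

Next choose $Z\in(0,1)$ and then $\delta<\min\{1/5,Z/2,(1-Z)/2\}$ such that

$$(1-\delta)^2(1-4\delta)^2\,\frac{\alpha\bar\kappa}{2}-\frac{\delta\alpha}{2}\max\kappa_{r,i}>1-\theta, \tag{12}$$

$$(Z-2\delta)^2\alpha\kappa^*>2,\qquad(1-Z-2\delta)^2\alpha\kappa^*>2\theta. \tag{13}$$

Fix $M\ge w/\delta$. The number $R$ of blocks is chosen last. It is large and satisfies the divisibility requirements of Fig. 1. Rounding down the size of a slice has a negligible effect.

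### C. Step 1: cells

Choose $\gamma_1>0$, independent of $R$, with $2\gamma_1/R\le\delta^2\min D_{r,i}$, and with $\gamma_1<\theta$ if $\theta>0$. The following events are likely.

- Each group contains $(1+o(1))K/w$ defectives, by Chernoff's bound.
- All multiplicities are bounded by a constant, by a union bound.
- In each block, only $O(KN^{-\gamma_1/R})$ defectives share their cell with another defective. Indeed, their number is stochastically at most twice a $\mathrm{Bin}(K,N^{-\min q_{r,i}})$ variable, so Lemma 3 applies.

Condition on groups and hashes with these properties. Call a score *ideal* if its guess is replaced by the true multiplicities in the earlier positions.

We claim that it is likely that, in every block and for all admissible $i$ and $A$:

- every $\bar S_c^{i,A}$ is within $\delta$ of its ideal value;
- on position $i$, the indicator of the $A$-marked cells is within $O(KN^{-\gamma_1/R})$ of $m$ in $\ell_1$.

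We use induction on $i$. The guess used on slice $l$ depends only on the other slices, so it is independent of slice $l$. By induction it satisfies the hypothesis of Lemma 2. The first assertion now follows from (11) and a union bound.

For the second assertion, write $D=D_{r,i}$ and $q=q_{r,i}$. The set $A$ contains at least a fraction $1-\delta$ of the slices. By (10), the ideal averages of $k$ given cells all exceed their multiplicities by $x$ with probability at most $N^{-kx^2D+o(1)}$. The same bound holds for downward deviations.

A cell with one defective can be unmarked only if its ideal average deviates by at least $\delta$. An empty cell can be marked only if its ideal average deviates by at least $1-3\delta$. There are $O(KN^q)$ empty cells in position $i$, and

$$(1-3\delta)^2D-q\ge\delta^2D .$$

Lemma 3 bounds both kinds of error by $KN^{-\gamma_1/R}$. Cells with several defectives contribute only $O(KN^{-\gamma_1/R})$ more. This proves the claim.

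### D. Step 2: candidates

Now condition only on the groups, the multiplicities, the cell indicators and the outcomes. These determine the marks, and we assume that the events of Step 1 hold.

Under this conditioning, the hashes in different blocks are independent. Non-defectives are hashed independently and uniformly. Within each group, the defectives are assigned uniformly, subject to the multiplicities.

A non-defective in position $i$ of block $r$ lands in a marked cell with probability at most $2N^{-q_{r,i}}$. To belong to $\mathcal C_\nu$, it must do so in all but fewer than $\delta R$ of the blocks outside $\nu$. Its group takes all positions equally often. By (12), this event has probability $O(N^{-(1-\theta)-2\gamma_2})$ for some $\gamma_2>0$ independent of $R$. These events are independent for different non-defectives.

In one block, any $k$ given defectives all land in unmarked cells with probability $O(N^{-k\gamma_1/R})$. Taking a union bound over the choices of blocks, they all lie outside $\mathcal C_\nu$ with probability $O(N^{-k\delta\gamma_1})$.

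Decrease $\gamma_2$ so that $2\gamma_2\le\delta\gamma_1$. Lemma 3 then shows that it is likely that

$$|\mathcal C_\nu\triangle\mathcal D|\le2KN^{-\gamma_2}\quad\text{for all }\nu. \tag{14}$$

### E. Step 3: items

Given the groups, $\mathcal C_\nu$ is independent of the hashes in batch $\nu$. Condition on a set $\mathcal C_\nu$ satisfying (14), and fix an item $j$ and its hashes.

Count the pairs consisting of a block in $\nu$ and an item of $(\mathcal C_\nu\triangle\mathcal D)\setminus\{j\}$ that shares the cell of $j$ in that block. This count is a sum of independent indicators with mean $O(N^{-\gamma_2})$. It exceeds $3/\gamma_2$ with probability $O(N^{-3})$. It is therefore likely that, for all $j$, replacing every $\mathcal C_\nu$ by $\mathcal D$ changes $S_j$ by at most

$$\frac{3M}{\gamma_2}\cdot\frac{\max\kappa_{r,i}}{R\kappa^*}.$$

Take $R$ large enough that this is at most $\delta$.

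Let $S_j^*$ be the final score computed with $\mathcal D$ and the ideal cell scores. Together with Step 1, we have shown that it is likely that $|S_j-S_j^*|\le2\delta$ for all $j$.

Given the groups and hashes, $S_j^*-\mathbf 1_{j\in\mathcal D}$ is a weighted average of independent ideal cell errors. Applying (10) to each of them gives

$$\mathbb E\,N^{\lambda(S_j^*-\mathbf 1_{j\in\mathcal D})}\le N^{\lambda^2/(2\alpha\kappa^*)+o(1)}.$$

On the likely events, the expected number of errors before truncation is therefore at most

$$N^{1-(Z-2\delta)^2\alpha\kappa^*/2+o(1)}+N^{\theta-(1-Z-2\delta)^2\alpha\kappa^*/2+o(1)}.$$

This tends to zero by (13).

The rule for outputs larger than $2K$ cannot increase the number of errors, and it bounds that number by $3K$. The exceptional events thus contribute $o(1)$ to the expectation.

For large $R$, each block has $O(N)$ cells. Each cell receives a bounded number of scores, and each $z_{c,t}$ is a common sum minus one term. Decoding therefore takes $O(NT)$ operations. ∎

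## APPENDIX C: PROOF OF THEOREM 2

Let $Y$ be the vector of outcomes. If the decoder makes $e$ errors, then

$$H(\mathcal D\mid Y)\le(1+\mathbb Ee)\ln(N+1)=o(K\ln N).$$

By Lemma 1 and the conditional independence of the outcomes, the mutual information between $\mathcal D$ and $Y$ is at most $\sum_tI(p_t)+o(Ta^2)$. This proves (7).

Now let the model be smooth. Lemma 1 gives $J(p)\ge2I(p)-o(a^2)$ uniformly in $p$. So (7) implies (8) when $\theta=0$.

Let $\theta>0$, and suppose that (8) fails along a subsequence. Then there are $\theta'\in(0,\theta)$ and $\zeta\in(0,1/2)$ with

$$\sum_tJ(p_t)\le2(1-2\zeta)(1+\sqrt{\theta'})^2K\ln N. \tag{15}$$

Put $k=\lceil N^{\theta'}\rceil$.

### A. An auxiliary experiment

Reveal a uniformly random set $\mathcal R$ of $K-k$ items and one further uniformly random item $j_0$. Let $\Omega$ consist of the remaining $n\sim N$ items.

For a $k$-set $U\subset\Omega$, let $\mathsf P_U$ be the law of the outcomes when $\mathcal D=\mathcal R\cup U$. The given decoder recovers a uniformly random $U$ with $O(1)$ expected errors, on average over the revealed data.

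For a $(k-1)$-set $U'\subset\Omega$, let $\beta_t$ be the count of $\mathcal R\cup U'$ in pool $t$. Let $\mathsf Q_{U'}$ be the product law with success probabilities

$$Q_t=f(\beta_t)+p_t\Delta_{\beta_t}.$$

Write $x_{j,t}$ for the indicator that item $j$ is in pool $t$. If the defective set is $\mathcal R\cup U'\cup\{j\}$, the success probabilities are

$$Q_t+(x_{j,t}-p_t)\Delta_{\beta_t}. \tag{16}$$

Conditional on any at most $K$ previously sampled items, a new uniformly random item $j$ satisfies

$$\mathbb E(x_{j,t}-p_t)^2\le(1+o(1))\,\sigma_t^2/K, \tag{17}$$

where $\sigma_t^2=Kp_t(1-p_t)$.

### B. The auxiliary experiment is also decodable

We show that $U'$ can be recovered from $\mathsf Q_{U'}$ by simulating the addition of $j_0$.

By (9), choose $\eta\to0$ so slowly that $\eta\ge1/\ln N$ and $\max|\Delta|=o(\eta^2a)$. Define

$$b_t=\big\lfloor|\mathcal R\cap\text{pool }t|+(k-1)p_t\big\rfloor,\qquad r_t=\eta\sigma_t+1/\eta .$$

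Except with probability $O(N^{-2})$,

$$|\beta_t-b_t|\le r_t\quad\text{for all }t. \tag{18}$$

To see this, note that the count of $U'$ has variance at most $\sigma_t^2N^{-\gamma}$ for some fixed $\gamma>0$. If $\sigma_t\le N^{\gamma/4}$, Bennett's inequality bounds the failure probability by $2(eN^{-\gamma/2})^{1/\eta-1}$. Otherwise, Bernstein's inequality bounds it by $\exp(-N^{\Omega(1)})$. Both inequalities apply without replacement [22], and $T=O(N^4)$ by (A1).

Set $d_t=(x_{j_0,t}-p_t)\Delta_{b_t}$. Modify the outcomes independently as follows.

- If $d_t\ge0$, change a $0$ into a $1$ with probability $d_t/(1-f(b_t))$.
- If $d_t<0$, change a $1$ into a $0$ with probability $|d_t|/f(b_t)$.

This rule uses only the revealed data. Under (18), the resulting success probability differs from (16), with $j=j_0$, by at most $|x_{j_0,t}-p_t|\,\psi_t$, where

$$\psi_t=\max_{|b-b_t|\le r_t}\Big(|\Delta_b-\Delta_{b_t}|+L\,|\Delta_{b_t}|\,|f(b)+p_t\Delta_b-f(b_t)|\Big).$$

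We claim that $\sigma_t^2\,\mathbb E\psi_t^2=o(a^2)$, uniformly in $t$. For $\sigma_t\le\eta^{-2}$, this follows from the choice of $\eta$.

For $\sigma_t>\eta^{-2}$, we have $r_t/\sigma_t\to0$, and $(b_t-Kp_t)/\sigma_t$ is asymptotically standard normal. Along a subsequence, Appendix A gives convergence of $F_N$ and of the rescaled increments, outside a countable set. Hence $\sigma_t\psi_t/a\to0$ in probability. The $O(1+|z|)$ bound on the rescaled increments gives uniform integrability of the square, which proves the claim.

By (17), the sum $\sum_t(x_{j_0,t}-p_t)^2\psi_t^2$ has expectation $o(Ta^2/K)=o(\ln N)$. The sum is therefore $o(\ln N)$ for a set of *good* revealed data of probability $1-o(1)$.

For good data and under (18), consider the log-likelihood ratio of the simulated law to the true law for $\mathcal R\cup U'\cup\{j_0\}$. All success probabilities are bounded away from $0$ and $1$. So its mean, and the sum of the squared ranges of its terms, are both $o(\ln N)$. Hoeffding's inequality then gives, for every event $\mathcal E$,

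$$\mathbb P_{\rm simulated}(\mathcal E)\le N^{o(1)}\,\mathbb P_{\rm true}(\mathcal E)+N^{-2}.$$

The set $\mathcal R\cup U'\cup\{j_0\}$ is uniformly distributed. Apply the given decoder to the simulated outcomes, and sum the last inequality over the items. We obtain an estimator of $U'$ with $N^{o(1)}$ expected errors on good revealed data.

### C. A counting inequality

Fix the revealed data. Let $\hat U(y)$ and $\hat U'(y)$ minimize the expected number of errors in the two experiments. Write

$$e(U)=|U\triangle\hat U|,\qquad e'(U')=|U'\triangle\hat U'|.$$

For a uniformly random pair $(U',j)$ with $j\in\Omega\setminus U'$, and $U=U'\cup\{j\}$, we claim that

$$\mathbb E\sum_y\min\big\{k\,\mathsf P_U(y),\,(n-k+1)\,\mathsf Q_{U'}(y)\big\}\le2+3\,\mathbb Ee+3\,\mathbb Ee'. \tag{19}$$

Fix $y$, and form the bipartite inclusion graph between the $k$-sets and the $(k-1)$-sets. Give its vertices the weights $\mathsf P_U(y)/\binom nk$ and $\mathsf Q_{U'}(y)/\binom n{k-1}$. The left side of (19) is the sum, over $y$ and over all edges, of the smaller endpoint weight. Charge each edge $(U,U')$ to an endpoint as follows.

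1. If $j\notin\hat U$, charge $U$. At most $e(U)$ edges are charged to $U$ in this way.
2. Otherwise, if $j\in\hat U'$, charge $U'$. At most $e'(U')$ edges are charged to $U'$ in this way.
3. Otherwise $j\in\hat U\setminus\hat U'$. Charge the endpoint with the larger error count.

Each vertex meets at most $|\hat U\setminus\hat U'|$ edges of the third kind. For every edge,

$$|\hat U\setminus\hat U'|\le e(U)+e'(U')+1 .$$

Thus a vertex with $e$ errors receives at most $2e+1$ charges of the third kind, and at most $3e+1$ charges in total. Summing the weights proves (19).

Averaged over good revealed data, the right side of (19) is $N^{o(1)}$.

### D. The contradiction

For a pair $(U',j)$, let

$$V=\sum_t\frac{(x_{j,t}-p_t)^2\Delta_{\beta_t}^2}{Q_t(1-Q_t)}.$$

By (9), (17) and Lemma 1,

$$\mathbb EV\le\frac1K\sum_tJ(p_t)+o(\ln N).$$

By (15) and Markov's inequality, there is a probability bounded away from zero that the revealed data are good and

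$$V\le2(1-\zeta)(1+\sqrt{\theta'})^2\ln N.$$

On this event, put $\lambda=1/(1+\sqrt{\theta'})$. Let $\mathsf M$ be the product law with success probabilities $Q_t+\lambda(x_{j,t}-p_t)\Delta_{\beta_t}$. Since $\max|\Delta|\to0$, Taylor expansion gives

$$D_{\rm KL}(\mathsf M\|\mathsf Q_{U'})\le(1+o(1))\frac{\lambda^2V}2\le(1-\zeta+o(1))\ln N,$$

$$D_{\rm KL}(\mathsf M\|\mathsf P_U)\le(1+o(1))\frac{(1-\lambda)^2V}2\le(1-\zeta+o(1))\,\theta'\ln N.$$

Both log-likelihood ratios have variance $O(\ln N)$ under $\mathsf M$. By Chebyshev's inequality, on a set of outcomes of $\mathsf M$-probability at least $1/2$,

$$(n-k+1)\,\mathsf Q_{U'}(y)\ge N^{\zeta-o(1)}\mathsf M(y),\qquad k\,\mathsf P_U(y)\ge N^{\zeta\theta'-o(1)}\mathsf M(y).$$

Averaged over good revealed data, the left side of (19) is therefore at least $N^{\zeta\theta'-o(1)}$. This contradicts the $N^{o(1)}$ bound on the right side and proves (8). ∎

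## APPENDIX D: PROOF OF THEOREM 3

It suffices to find, within every subsequence, a further subsequence on which the claims hold. Let $T_0$ be the claimed expression for $T^*$. Both classes of models have non-constant profiles, so Lemma 1 gives $T_0=\Theta(K\ln N/a^2)$.

*Lower bound.* Take a scheme with at most $T_0$ tests. Fix its randomness so that the expected number of errors for a uniformly random $\mathcal D$ is at most $\varepsilon_1+\varepsilon_2$. Apply Theorem 2, with $\mu$ the empirical distribution of the pool densities. This gives $T\ge(1-o(1))T_0$.

*Upper bound, smooth models.* By Carathéodory's theorem, we may take a distribution $\mu$ in (2) with at most three atoms. Pass to a subsequence on which the weights converge and Lemma 1 applies to each atom. Atoms with bounded $\sigma$ contribute $o(a^2)$ and can be discarded. Theorem 1 then applies with $(1+\varepsilon)T_0$ tests.

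*Upper bound, steep models.* Use a density maximizing $I$, together with a small positive weight on a density with $\mathcal J(0)=\infty$. The second condition in (6) holds automatically. The first holds with $(1+\varepsilon)T_0$ tests if that weight is small enough.

For fixed $\varepsilon$, the constants in the scheme can be taken bounded along the whole sequence. Otherwise, a subsequence requiring unbounded constants would contradict the argument above. ∎
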